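# Dimension reduction for $\ell_2^2$ metrics with few distance scales

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric is an $\ell_2^2$ metric of dimension at most $d$ if it consists of the squared distances between points of $\mathbb R^d$. Magen and Moharrami found $n$-point $\ell_2^2$ metrics whose dimension cannot be lowered from $n-1$ with any prescribed distortion. The distances in their examples occupy a linear number of dyadic scales. We ask whether anything other than the number of scales can force so large a dimension.

We show that nothing else can. For $1\le t\le\log_2 n$, every $n$-point $\ell_2^2$ metric with $s$ scales embeds with distortion $O(t)$ into an $\ell_2^2$ metric of dimension $O(s\,n^{1/t}\log^6 n)$. Conversely, every embedding with distortion $D$ needs dimension at least $s/(\log_2D+6)$. In particular, for every fixed $\epsilon>0$, metrics of polynomial aspect ratio can be reduced to dimension $O(n^\epsilon)$ with constant distortion. With no assumption on the scales, the same dimension suffices for constant average distortion and for constant-factor solutions of the Goemans–Linial relaxation of Sparsest Cut.

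## 1 Introduction

Semidefinite relaxations of cut problems produce vectors whose squared distances satisfy the triangle inequalities. It is natural to ask how many dimensions such vectors need, and the usual methods of dimension reduction say little about this.

We first fix the terminology. An *$\ell_2^2$ metric*, or metric of negative type, on a finite set $X$ is a function $\rho(x,y)=\|u_x-u_y\|^2$ that satisfies the triangle inequalities. Its *dimension* is the least $d$ for which the $u_x$ can be taken in $\mathbb R^d$. We allow auxiliary metrics to vanish on pairs of distinct points.

An embedding of $\rho$ into a metric $\sigma$ on $X$ has *distortion* at most $D$ if $\rho\le\sigma\le D\rho$ after scaling. It has *average distortion* at most $D$ if, after scaling, $\sigma\le\rho$ and $\sum\sigma(x,y)\ge\frac1D\sum\rho(x,y)$. The *aspect ratio* $\Delta$ is the ratio of the largest distance to the smallest nonzero one.

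The Johnson–Lindenstrauss lemma [9] nearly preserves the distances among $n$ vectors in dimension $O(\log n)$, but it may turn right angles into obtuse ones and so break the triangle inequalities. Interest in a version that keeps them comes from a theorem of Goemans: $d$-dimensional $\ell_2^2$ metrics embed into $\ell_2$ with distortion $O(\sqrt d)$ (see [12, 6]).

Magen and Moharrami [12] proved that no such version holds in general. For every function $D(n)$ they gave an $n$-point $\ell_2^2$ metric that requires dimension $n-1$ at distortion $D(n)$. This is much stronger than the lower bound of Brinkman and Charikar for $\ell_1$ [2]. Later work [6, 16] turned to approximate notions of dimension.

The examples of [12] are subsets of the line with rapidly growing gaps. This suggests the following parameter.

**Definition 1** *The number of scales of a finite metric $\rho$ is the number $s$ of integers $i$ for which some distance lies in $(2^i,2^{i+1}]$.*

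We always have $s\le\log_2\Delta+2$. Can a metric with few scales, say one of polynomial aspect ratio, still require nearly linear dimension?

The only general upper bound we know of that can improve on $n-1$ is elementary. One projects so accurately that all errors are below the smallest distance, and then adds a nearly equilateral metric. The resulting dimension is polynomial in $\Delta$, and gives nothing even for $n$ equally spaced points on a line. Our main result replaces this by a linear dependence on $s$.

**Theorem 1** *Let $\rho$ be an $n$-point $\ell_2^2$ metric with $s$ scales, and let $1\le t\le\log_2n$. Then $\rho$ embeds with distortion $O(t)$ into an $\ell_2^2$ metric of dimension $O(s\,n^{1/t}\log^6n)$.*

The triangle inequalities hold exactly in the image. A variant of the argument of [12] shows that the dependence on $s$ is needed for every metric.

**Proposition 2** *If a metric with $s$ scales embeds with distortion $D$ into an $\ell_2^2$ metric of dimension $d$, then $d\ge s/(\log_2D+6)$.*

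Thus, at a sufficiently large constant distortion depending on $\epsilon$, the number of scales determines the least possible dimension of each $\ell_2^2$ metric up to a factor $O(n^\epsilon)$. In two settings the scales do not matter.

**Corollary 3** *Let $1\le t\le\log_2n$.*

1. *Every $n$-point $\ell_2^2$ metric embeds with average distortion $O(t)$ into an $\ell_2^2$ metric of dimension $O(n^{1/t}\log^6n)$.*
2. *For arbitrary nonnegative capacities $c_{xy}$ and demands $w_{xy}$ on $n$ points, consider the Goemans–Linial relaxation, which minimizes $\sum c_{xy}\rho(x,y)/\sum w_{xy}\rho(x,y)$ over $\ell_2^2$ metrics. It has a feasible solution of dimension $O(n^{1/t}\log^5n)$ whose value is $O(t)$ times the optimum.*

The proof of Theorem 1 rests on a stronger reduction for *Euclidean metrics*, meaning unsquared distances between points of Euclidean space. These include the path $\{1,\dots,n\}$, which was proposed in [12] as a hard instance for average distortion.

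**Theorem 4** *For $0<\epsilon\le1/3$, every $n$-point Euclidean metric of aspect ratio $\Delta$ embeds with distortion $1+\epsilon$ into an $\ell_2^2$ metric of dimension $O(\epsilon^{-2}\log^4(\Delta/\epsilon)\log n)$. For the $n$-point path, dimension $O(\log^5n)$ therefore suffices at any fixed distortion greater than $1$. Dimension $\Omega(\log^2n)$ is necessary for the path, even at any fixed average distortion.*

Our tools have the following sources.

- Exponential truncation of distances goes back to Schoenberg [19], and random Fourier features to Rahimi and Recht [17]. These devices were used for dimension reduction in [1, 8], where no triangle inequalities are imposed on the squared distances.
- We smooth with a partition of unity built from random partitions, as in [11], using distances to cluster boundaries as in [18]. We sum volume growth over scales as in [7, 10].
- OpenAI [15] restores triangle inequalities by appending a correction, in a recent integrality gap construction. That correction has unrestricted dimension and loses a logarithmic factor on short distances. We need one of polylogarithmic dimension that loses only a constant.

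## 2 The construction

For a symmetric function $\sigma$ on pairs that vanishes on the diagonal, define its *slack* by
$$\Gamma_\sigma(x,y,z)=\sigma(x,y)+\sigma(y,z)-\sigma(x,z).$$
If $\sigma(x,y)=\|u_x-u_y\|^2$, then $\Gamma_\sigma(x,y,z)=2\langle u_x-u_y,u_z-u_y\rangle$. Concatenating two systems of vectors adds their squared distances, their slacks and their dimensions. Below, $c$ and $C$ denote positive absolute constants, and $B(x,r)$ is the closed ball of $\rho$.

A random projection changes the slack by an amount proportional to $\sqrt{\rho(x,y)\rho(y,z)}$. This is too large when one distance is much shorter than the other. We therefore truncate long distances and smooth out short ones before projecting. The resulting violations will be bounded by a *product* $h(x,y)h(y,z)$, where $h$ is a Euclidean metric. We begin with a low-dimensional metric that has this much slack.

For $0<\alpha\le1/2$ let
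$$f(u)=\int_1^\infty\big(1-e^{-\lambda^2u^2/2}\big)\lambda^{\alpha-2}\,d\lambda,\qquad q(u)=\int_u^\infty r^\alpha e^{-r^2/2}\,dr.$$
Then $f(0)=0$, and $1/20\le q\le2$ on $[0,2]$. Differentiation gives
$$f'(u)=u^{-\alpha}q(u),\qquad -f''(u)=e^{-u^2/2}+\alpha u^{-1-\alpha}q(u).\tag{1}$$

**Lemma 1** *Let $h$ be a Euclidean metric on $n$ points with nonzero values in $[1/M,1]$, where $M\ge3$, and let $0<\alpha\le1/(2\ln M)$. There is an $\ell_2^2$ metric $\tau$ of dimension $O(\alpha^{-2}\log^2(M/\alpha)\log n)$ such that*
$$|\tau-f(h)|\le\frac{\alpha h}{200},\qquad \frac h{25}\le\tau\le8h,\qquad \Gamma_\tau(x,y,z)\ge e^{-2}h(x,y)h(y,z).$$

**Proof:** Points at $h$-distance zero will receive the same vector. It is therefore enough to consider triples for which $h(x,y)$ and $h(y,z)$ are positive. Call the smaller of these numbers $a$ and the larger $b$. Since $f$ is increasing, (1) gives
$$\Gamma_{f(h)}(x,y,z)\ge f(a)+f(b)-f(a+b)=\int_0^a\!\!\int_0^b-f''(u+v)\,dv\,du\ge e^{-2}ab+\frac{\alpha a}{60}.\tag{2}$$
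For the last term we integrated only over $[0,a]^2$, where $(u+v)^{-1-\alpha}\ge1/(3a)$.

Let $T=(1000M/\alpha)^2$, and let $f_T$ be the integral defining $f$ restricted to $[1,T]$. Then
$$0\le f-f_T\le2T^{-1/2}=\frac{\alpha}{500M}\le\frac{\alpha a}{500}.\tag{3}$$
Since $\alpha\ln T=O(1)$, we also have $Z:=\int_1^T\lambda^{\alpha-1}d\lambda=O(\log(M/\alpha))$.

Write $h(x,y)=\|p_x-p_y\|$. Draw $\lambda$ from the density $\lambda^{\alpha-1}/Z$ on $[1,T]$, draw an independent standard Gaussian vector $\omega$, and put
$$Y(x,y)=\frac Z\lambda\big(1-\cos(\lambda\langle\omega,p_x-p_y\rangle)\big).$$
These are squared distances between points on a circle in $\mathbb R^2$, and $\mathbb EY=f_T(h)$.

The function $v\mapsto Z(1-\cos\lambda v)/\lambda$ is $Z$-Lipschitz and vanishes at zero. Hence
$$|\Gamma_Y(x,y,z)|\le2Z\min\{|\langle\omega,p_x-p_y\rangle|,\ |\langle\omega,p_y-p_z\rangle|\},$$
so $\Gamma_Y(x,y,z)$ is subgaussian with parameter $O(Za)$.

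Let $\tau$ be the average of $m$ independent copies of $Y$. Then
$$\Pr\Big[\big|\Gamma_\tau(x,y,z)-\Gamma_{f_T(h)}(x,y,z)\big|>\frac{\alpha a}{200}\Big]\le2e^{-cm\alpha^2/Z^2}.$$
For a suitable $m=O(\alpha^{-2}Z^2\log n)$, some outcome avoids these events for all $n^3$ triples. Fix it.

The slack bound follows from (2) and (3), since $2/500+1/200<1/60$. In particular $\tau$ is a metric. Taking $z=x$ and using (3) gives $|\tau-f(h)|\le\alpha h/200$. Finally, (1) shows that $u/20\le f(u)\le4u^{1-\alpha}\le7u$ on $[1/M,1]$, which gives the remaining bounds. □

This already proves the upper bound of Theorem 4. Scale the metric to have diameter $\epsilon$, and take $M=\Delta/\epsilon$ and $\alpha=\epsilon/\ln M$. For $u\in[1/M,\epsilon]$, (1) gives
$$q(\epsilon)\le\frac{(1-\alpha)f(u)}{u}\le e^\epsilon q(0).$$
Since $q(0)-q(\epsilon)\le\epsilon$, the distortion is $1+O(\epsilon)$, and it remains to rescale $\epsilon$.

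We next replace each point by a probability measure on nearby points. For $\delta>0$ put
$$k_\delta(x)=1+\ln\frac{|B(x,\delta)|}{|B(x,\delta/8)|}.$$
We use the random partitions of Calinescu, Karloff and Rabani [3], as analyzed by Mendel and Naor [14, Lemma 3.1]. Every finite metric space has a random partition $P$ into sets of diameter at most $\delta$ such that, for all $x$ and $0<r\le\delta/8$,
$$\Pr[B(x,r)\subseteq P(x)]\ge\left(\frac{|B(x,\delta/8)|}{|B(x,\delta)|}\right)^{16r/\delta}.\tag{4}$$
Here $P(x)$ is the part containing $x$.

**Lemma 2** *Let $(X,\rho)$ be a metric space on $n\ge2$ points and let $\delta>0$. There are probability measures $\mu_x$ supported on $B(x,\delta)$, and a Euclidean metric $h$ with nonzero values in $[1/(2n^2),1]$, such that:*

1. *$\|\mu_x-\mu_y\|_1\le4h(x,y)$;*
2. *$h(x,y)\ge1/2$ if $\rho(x,y)>\delta$;*
3. *$h(x,y)\le100\,k_\delta(x)\rho(x,y)/\delta$;*
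4. *$h(x,y)=0$ if $\rho(x,y)\le\delta/(32n^2)$.*

**Proof:** Give each pair the length $\max\{0,\rho(x,y)-\delta/(32n^2)\}$, and let $\tilde\rho$ be the resulting shortest-path metric. A simple path has fewer than $n$ edges, so
$$\rho-\frac{\delta}{32n}\le\tilde\rho\le\rho.$$
Define a vector $b_x$, with one coordinate for each partition $P$ and each part $S\in P$, by
$$b_x(P,S)=\sqrt{\Pr[P]}\,\min\{\delta,\tilde\rho(x,X\setminus S)\}.$$
The distance to the empty set is infinite. A coordinate vanishes unless $x\in S$, so $\|b_x-b_y\|\le\sqrt2\,\tilde\rho(x,y)$.

Write $k=k_\delta(x)$, and note that $1\le k\le n$. By (4), with probability at least $1/e$ the part $P(x)$ contains $B(x,\delta/(16k))$. In that case $\tilde\rho(x,X\setminus P(x))\ge\delta/(32k)$. Thus $\|b_x\|\ge\delta/(53k)$, and the unit vectors $a_x=b_x/\|b_x\|$ satisfy
$$\|a_x-a_y\|\le\frac{2\|b_x-b_y\|}{\|b_x\|}\le\frac{150\,k\,\tilde\rho(x,y)}\delta.\tag{5}$$

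Choose a representative in each set $S$, and let $\mu_x$ place mass $a_x(P,S)^2$ at that representative for every $(P,S)$. Its support lies in $B(x,\delta)$. Set
$$h(x,y)=\tfrac12\Big(\|a_x-a_y\|^2+n^{-4}\,\mathbf 1[\tilde\rho(x,y)>0]\Big)^{1/2}.$$
This metric is Euclidean, because $\tilde\rho=0$ is an equivalence relation. The $a_x$ are nonnegative unit vectors, so $h\le1$. By (5), $h$ vanishes when $\tilde\rho$ does, and otherwise it is at least $1/(2n^2)$. This also proves item 4.

By Cauchy–Schwarz, $\|\mu_x-\mu_y\|_1\le\|a_x-a_y\|\,\|a_x+a_y\|\le4h(x,y)$, which is item 1. If $\rho(x,y)>\delta$, then $a_x$ and $a_y$ have disjoint supports, which gives item 2. Item 3 follows from (5), since $\tilde\rho(x,y)>0$ implies $n^{-2}\le32\rho(x,y)/\delta$. □

The next lemma combines the previous two. It preserves the distances in one window at a cost in dimension that depends on the width of the window.

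**Lemma 3** *Let $\rho$ be an $n$-point $\ell_2^2$ metric, $\delta>0$ and $\Lambda\ge2$. There is an $\ell_2^2$ metric $\sigma_\delta$ of dimension $O(\Lambda^2\log n+\log^5n)$ such that, writing $r=\rho(x,y)$:*

1. *$\sigma_\delta(x,y)\ge r/4$ if $\delta<r\le\Lambda\delta$;*
2. *$\sigma_\delta(x,y)\le C\min\{r,\Lambda\delta\}$ if $r>\delta$;*
3. *$\sigma_\delta(x,y)\le Ck_\delta(x)\,r$ if $r\le\delta$;*
4. *$\sigma_\delta(x,y)=0$ if $r\le\delta/(32n^2)$.*

**Proof:** Put $R=\Lambda\delta$ and $\rho_R=R(1-e^{-\rho/R})$. This is a metric, being an increasing concave function of $\rho$ that vanishes at zero. It satisfies
$$(1-1/e)\min\{\rho,R\}\le\rho_R\le\min\{\rho,R\}.$$
The kernel $e^{-\rho/R}$ is positive semidefinite [19], so $\rho_R(x,y)=\|F_x-F_y\|^2$ for some vectors $F_x$.

Take $\mu_x$ and $h$ from Lemma 2, and define
$$G_x=\sum_v\mu_x(v)F_v,\qquad g(x,y)=\|G_x-G_y\|^2.$$
Fix $x,y,z$, and let $\xi=\mu_x-\mu_y$ and $\zeta=\mu_z-\mu_y$. Both have total mass zero, so
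$$\Gamma_g(x,y,z)=2\langle G_x-G_y,G_z-G_y\rangle=-\sum_{v,w}\xi(v)\zeta(w)\rho_R(v,w).\tag{6}$$

We estimate (6) in two ways. First, expand it into four averages of $\rho_R$. Replacing each measure by the point mass at its center changes each average by at most $2\delta$. Hence $|\Gamma_g-\Gamma_{\rho_R}|\le8\delta$, and in particular
$$\Gamma_g\ge-8\delta,\qquad |g-\rho_R|\le4\delta.\tag{7}$$

Second, suppose that $\rho(x,y)\le\delta$. Then $\xi$ is supported on $B(y,2\delta)$. Since $\xi$ has mass zero, we may replace $\rho_R(v,w)$ in (6) by $\rho_R(v,w)-\rho_R(y,w)$. On the support of $\xi$ this has absolute value at most $2\delta$, by the triangle inequality. Therefore
$$|\Gamma_g(x,y,z)|\le2\delta\|\xi\|_1\|\zeta\|_1\le32\delta\,h(x,y)h(y,z).\tag{8}$$
The same holds if $\rho(y,z)\le\delta$. If both distances exceed $\delta$, then both values of $h$ are at least $1/2$, and we use (7). Thus for all triples
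$$\Gamma_g(x,y,z)\ge-32\delta\,h(x,y)h(y,z).\tag{9}$$

We also have, for all pairs,
$$g(x,y)\le16R\,h(x,y)^2.\tag{10}$$
Indeed, if $\rho(x,y)\le\delta$, then (8) with $z=x$ gives $g\le16\delta h^2$. Otherwise $g\le R\le4Rh^2$, because the $G_x$ lie in the convex hull of the $F_v$.

Now apply the Johnson–Lindenstrauss lemma to the sums and differences of the normalized nonzero vectors $G_x-G_y$. It gives a linear map $\Pi$ into dimension $O(\Lambda^2\log n)$ such that
$$|\langle\Pi v,\Pi w\rangle-\langle v,w\rangle|\le\frac{\|v\|\,\|w\|}{2\Lambda}$$
whenever $v$ and $w$ are of the form $G_x-G_y$. Let $g'(x,y)=\|\Pi G_x-\Pi G_y\|^2$. Then $\frac34g\le g'\le\frac54g$, and (9) and (10) yield
$$\Gamma_{g'}(x,y,z)\ge-48\delta\,h(x,y)h(y,z).$$

Apply Lemma 1 to $h$, with $M=2n^2$ and $\alpha=1/(2\ln M)$. The resulting $\tau$ has dimension $O(\log^5n)$, and
$$\sigma_\delta=g'+48e^2\delta\,\tau$$
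has nonnegative slack on every triple. It is therefore an $\ell_2^2$ metric of the stated dimension.

It remains to check the four bounds. If $16\delta\le r\le R$, then (7) gives $g'\ge\frac34(1-1/e-1/4)r\ge r/4$. If $\delta<r<16\delta$, then $\tau\ge1/50$, so $\sigma_\delta\ge7\delta\ge r/4$. This proves item 1. Item 2 follows from (7) and $\tau\le8$. For $r\le\delta$ we have $g'\le20\delta h^2$ and $\tau\le8h$, so $\sigma_\delta\le C\delta h$. Items 3 and 4 now follow from Lemma 2. □

We can now prove Theorem 1. Let
$$J=\left\lceil\frac{\log_2n}{2t}\right\rceil,\qquad\Lambda=2^J,$$
so that $\Lambda^2\le4n^{1/t}$. Let $\mathcal D$ be the set of integer powers of two $\delta$ for which some distance lies in $(\delta,\Lambda\delta]$. Then $|\mathcal D|\le sJ$, and
$$\sigma=\sum_{\delta\in\mathcal D}\sigma_\delta$$
is an $\ell_2^2$ metric of dimension $O(s\,n^{1/t}\log^6n)$.

Fix a pair with $r=\rho(x,y)>0$. Exactly $J$ of the windows $(\delta,\Lambda\delta]$ contain $r$, so $\sigma(x,y)\ge Jr/4$. The terms with $\delta<r$ contribute at most
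$$C\sum_{\delta<r}\min\{r,\Lambda\delta\}\le C(J+2)r.$$
Among the terms with $\delta\ge r$, only the $O(\log n)$ with $\delta<32n^2r$ can be nonzero. The sum of $k_\delta(x)-1$ over all powers of two telescopes to at most $3\ln n$. These terms therefore contribute $O(r\log n)$. Altogether,
$$\frac J4\,\rho\le\sigma\le C(J+\log n)\,\rho.\tag{11}$$
The distortion is $O(1+(\log n)/J)=O(t)$, which proves Theorem 1.

For the first part of Corollary 3, let $A$ be the diameter. Pairs at distance at least $A/n^2$ account for at least half of the sum of all distances. Keep only the $O(\log n)$ terms of $\sigma$ with $\delta\ge A/(n^2\Lambda)$. The upper bound in (11) still holds for all pairs, and the lower bound holds for these pairs.

For the second part, apply (11) to an optimal solution $\rho$. The value of $\sigma$ is $O(t)$ times the optimum. This value is a ratio of two nonnegative linear functions of $\sigma=\sum\sigma_\delta$. Hence some single $\sigma_\delta$ has a positive denominator and a value that is no larger.

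## 3 Discussion

Theorem 1 and Proposition 2 show that, at large constant distortion, the obstruction of [12] is the only one up to a factor $n^\epsilon$. The tradeoff between $t$ and $n^{1/t}$ has the same form as Matoušek's for embedding general metrics into $\ell_\infty$ [13].

We do not claim that this tradeoff is optimal, and for large $t$ it is not. Chang, Naor and Ren [4] embed every $n$-point $\ell_2^2$ metric into $\ell_2$ with distortion $O(\sqrt{\log n})$. Following their embedding by Theorem 4 gives that distortion in dimension polylogarithmic in $n$ and $\Delta$. Theorem 1 is of interest below this distortion, where the Hamming cube rules out passing through a Euclidean metric. We leave open whether dimension $s\,n^{o(1)}$ is possible at one fixed distortion.

Some dependence on $n$ is unavoidable, since $\mathbb R^d$ contains at most $2^d$ points that span no obtuse angle [5]. For the path, Theorem 4 places the dimension between $\log^2n$ and $\log^5n$. The example proposed in [12] therefore rules out logarithmic dimension on average, but cannot give more than a polylogarithmic lower bound. We have not determined its exact exponent.

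# Appendix

## A Scales force dimension

We prove Proposition 2. Suppose that the vectors $u_x$ represent an $\ell_2^2$ metric. The triangle inequalities place $\langle u_x-u_y,u_z-u_y\rangle$ in $[0,\|u_x-u_y\|^2]$ for every $z$. This gives the standard bound (see [12, 6])
$$|\langle u_x-u_y,u_z-u_w\rangle|\le\|u_x-u_y\|^2.\tag{12}$$

Choose a pair of points from each scale and list the pairs by increasing distance. Keep every $b$-th pair, starting with the first, where $b=\lceil\log_2D\rceil+5$. At least $s/b$ pairs remain. Their successive distances grow by a factor of at least $16D$, and so by at least $16$ in the image.

Let $e_1,e_2,\dots$ be their normalized difference vectors in the image. By (12), $|\langle e_i,e_j\rangle|\le4^{-|i-j|}$. In each row of the Gram matrix, the absolute values of the off-diagonal entries sum to at most $2/3$. The matrix is therefore nonsingular, and $d\ge s/b$. □

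## B A lower bound for the path

We prove the last assertion of Theorem 4. Consider a non-expanding embedding of the $n$-point path into a $d$-dimensional $\ell_2^2$ metric, with average distortion at most a fixed $D$.

Some two images are at distance at least $n/(3D)$. List the images along the path between them, and repeat the last one as needed. This gives vectors $u_1,\dots,u_N$, with $N=2^L\in[n,2n)$, such that
$$\|u_N-u_1\|^2\ge\gamma N,\qquad\gamma=\frac1{6D}.$$
The steps $w_i=u_{i+1}-u_i$, with $w_N=0$, satisfy $\|w_i\|^2\le1$.

For a dyadic interval $I$, let $v_I$ be the mean of $u$ on its right half minus the mean on its left half. Writing $\mathbb E$ for uniform averages, put
$$Q_k=2^{-k}\,\mathbb E_{|I|=2^k}\,v_Iv_I^{\mathsf T},\qquad Q=\sum_{k=1}^LQ_k.$$
We will use $d\ge(\operatorname{Tr}Q)^2/\operatorname{Tr}Q^2$.

By (12), each function $j\mapsto\langle w_i,u_j\rangle$ takes values in an interval of length one, so its variance is at most $1/4$. By orthogonality of the Haar system, that variance equals $\frac14\sum_k\mathbb E_{|I|=2^k}\langle w_i,v_I\rangle^2$. The numbers
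$$E_k=\mathbb E_i\,\mathbb E_{|I|=2^k}\langle w_i,v_I\rangle^2$$
therefore sum to at most one.

Each $v_I$ is a combination of the $w_i$, $i\in I$, with coefficients in $[0,1]$. By Cauchy–Schwarz, $\mathbb E_{|I|=2^j}\langle v_I,v\rangle^2\le4^j\,\mathbb E_i\langle w_i,v\rangle^2$ for every vector $v$. It follows that $\operatorname{Tr}(Q_jQ_k)\le2^{j-k}E_k$, and hence
$$\operatorname{Tr}Q^2\le2\sum_k\sum_{j\le k}2^{j-k}E_k\le4.$$

To bound the trace from below, let $V_k$ be the mean of $\|u_p-u_{p'}\|^2$ when $p,p'$ are independent uniform points of a random dyadic interval of length $2^k$. Haar orthogonality gives $V_k=\frac12\sum_{j\le k}2^j\operatorname{Tr}Q_j$. Thus $\operatorname{Tr}Q\ge\sum_k2^{-k}V_k$.

Fix a power of two $\theta\in(\gamma/8,\gamma/4]$, and take $k\le L$ with $\theta2^k\ge1$. In each dyadic interval of length $2^k$, choose $p$ at random from the first $\theta2^k$ points and $p'$ from the last $\theta2^k$ points. Travel from $1$ to $N$ through all the chosen points in order. The moves other than those from $p$ to $p'$ have total length at most $2\theta N\le\gamma N/2$.

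By the triangle inequality, the mean of $\|u_p-u_{p'}\|^2$ over these choices is at least $\gamma2^k/2$. Hence $V_k\ge\theta^2\gamma2^k/2$ for all but a bounded number of the values $k\le L$. This gives $\operatorname{Tr}Q=\Omega(\log n)$, and so $d=\Omega(\log^2n)$, with constants depending only on $D$. □
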